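\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cR}{\mathcal R}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\title{\Large\bf Fixed points, hydrodynamic limit and heavy-traffic product form for a long line of state-dependent queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The heavy-traffic formula of Kobayashi, Miyazawa and Sakuma for a state-dependent queue contains the variance of a renewal arrival process. Inside a network, arrivals are departures from other queues and are not renewal. We study an infinite line of identical first-come first-served stations. The service speed is a bounded nondecreasing function of the queue length. The service requirements are i.i.d., with unbounded support and a finite third moment. This is a zero-range process with renewal clocks, for which neither explicit invariant measures nor a last-passage representation is known in general.

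We have three results. First, for every stationary ergodic input with rate below capacity, the departure process of station $N$ converges as $N\to\infty$ to a fixed point that depends only on the rate. This fixed point is ergodic with the given rate on a closed set of rates; we do not prove that this set contains all rates. Second, an initially empty line with a time-varying input below capacity has a hydrodynamic limit. Third, if the arrival rate and the speeds are within order $n^{-1/2}$ of one, and we let $N\to\infty$ and then $n\to\infty$, the scaled stationary queue lengths become independent. Each has the density of Kobayashi, Miyazawa and Sakuma, with the arrival variance replaced by the service variance.

The main tool is a sample-path property: when two arrival streams are served with the same requirements, the time lag between the outputs always moves toward the time lag between the inputs.
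\end{abstract}

\noindent{\bf Keywords:} state-dependent queue, tandem queues, fixed point, zero-range process, hydrodynamic limit, stationary distribution, heavy traffic.

\section{Introduction}

We consider a state-dependent queue placed deep inside a large network. In the model of Kobayashi, Miyazawa and Sakuma \cite{KMS}, arrivals and services are driven by two renewal clocks whose speeds depend on the queue length, as in speed control for energy saving. Building on \cite{AM,M25}, they obtain the heavy-traffic limit of the stationary queue length under a negative drift condition and a density condition. The limit is explicit in terms of the speeds and the variances of the two clocks. Heavy-traffic limits of state-dependent networks with a fixed number of stations are studied in \cite{M26}.

A station far inside a network is fed by the output of many other controlled stations. This stream is not renewal, and there is no evident arrival variance to put into the formula. We ask what the stream becomes and what queue it produces. The basic network for this question is a long line of identical stations, and two cases of it are well understood.

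The first case is exponential service. The line is then a Markovian zero-range process with product-form invariant measures, and its hydrodynamic limit is due to Rezakhanlou \cite{R91}. Poisson streams are fixed points; see \cite{An,MoP} for uniqueness and attraction.

The second case is constant speed, where departure times are last-passage times. Chang \cite{Ch} proved that the input-output map is a contraction, and the growth of departure times along the line is studied in \cite{BBM}. Mairesse and Prabhakar \cite{MP} constructed ergodic fixed points for a closed set of rates, and Prabhakar \cite{P} proved that they attract. Missing rates correspond to corners of the last-passage shape function (see \cite{GRS}). Janjigian, Rassoul-Agha and Sepp\"al\"ainen \cite{JRS} have recently excluded corners when a moment of order greater than four is finite. In heavy traffic, Martin \cite{Ma} proved the universality of the shape function near its boundary, and \cite{CLP} proves attraction for Brownian queues.

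When service is not exponential and the speed takes two or more values, both structures are lost. In particular, the departure time of a customer depends on those who arrive later, and we know of no variational formula or subadditivity. We treat this case, assuming that the speed is bounded and nondecreasing in the queue length and that the requirements have unbounded support and a finite third moment. Our results are the following.

\begin{enumerate}
\item[i)] The line forgets everything about a stable stationary ergodic input except its rate. The departure processes converge to a fixed point, without Ces\`aro averaging (Theorem \ref{t:fix}).
\item[ii)] For an initially empty line and a time-varying input below capacity, the scaled departure counts converge to the viscosity solution of a Hamilton--Jacobi equation. No convexity of the Hamiltonian is needed (Theorem \ref{t:hyd}).
\item[iii)] In heavy traffic, with speeds that equal one to leading order, the stationary queue lengths far down the line are asymptotically independent. Their common density is that of \cite{KMS} with both variances equal to the service variance. The input need not be renewal or have finite variance, and no density condition is imposed (Theorem \ref{t:ht}).
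\end{enumerate}

To our knowledge, all three are new when the speed is not constant and service is not exponential. They cover multi-level queues with increasing speeds. One question that is now settled for constant speed remains open here: whether every rate has an ergodic fixed point (Remark \ref{r:gap}). Results ii) and iii) do not depend on the answer.

Our tool is a comparison of time lags. It shows that the total variation of the lag between two streams cannot increase at a station, and it measures how much is lost. The same comparison applies to the Brownian limit. We combine it with several known ideas. The construction of fixed points by averaging and conditioning follows \cite{MP}. Linear interpolation across missing rates and viscosity arguments for monotone dynamics appear in \cite{BGRS,BS,R02}. The use of greedy lattice animals to sum errors along paths is taken from \cite{Ma}.

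There are five sections. Section 2 gives the model and the assumptions, and Section 3 states the main results. The lag comparison is developed in Section 4, and the theorems are proved in Section 5. Three preliminary lemmas are proved in the Appendix.

\section{Preliminaries and assumptions}

We first describe the line and its stationary regime, and then the heavy-traffic conditions. We write $x\vee y=\max(x,y)$, $x\wedge y=\min(x,y)$ and $x^+=x\vee0$. Convergence in law is denoted by $\Rightarrow$, and sequence spaces carry the product topology.

\subsection{Line of state-dependent queues}

Customers $j\in\Z$ visit stations $i=1,2,\dots$ in this order. Each station has one server and an unlimited buffer, and serves in order of arrival. Customer $j$ requires an amount $T_i(j)$ of work at station $i$. A server works at speed $\mu(\ell)$ when $\ell$ customers are at its station. We put $\mu(\ell)=0$ for $\ell\le0$ and always assume the following.
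\begin{itemize}
\item[(2.a)] $0<\mu(1)\le\mu(2)\le\cdots$ and $\mu_\infty\equiv\lim_{\ell\to\infty}\mu(\ell)<\infty$.
\item[(2.b)] The $T_i(j)$ are i.i.d.\ copies of a variable $T>0$ such that $\E T=1$, $\E T^3<\infty$ and $\P(T>x)>0$ for all $x$.
\end{itemize}
Let $\sigma^2$ be the variance of $T$, and let $a_0=1/\mu_\infty$ and $\kappa=\mu_\infty/\mu(1)$.

Consider one station, with requirements $T(j)$, arrival epochs $A(j)$ and departure epochs $D(j)$. Let $X_A(t)=\sup\{j:A(j)\le t\}$, and define $X_D$ in the same way. The queue length is $L=X_A-X_D$. The dynamics is
\begin{equation}\label{e:dyn}
\int_{D(j-1)}^{D(j)}\mu\bigl(X_A(t)-j+1\bigr)\,dt=T(j),
\end{equation}
which determines $D(j)$ from $D(j-1)$. The station is \emph{started empty with customer $k$} if $A(j)=D(j)=-\infty$ for $j<k$ and \eqref{e:dyn} holds for $j\ge k$. For every $K\ge1$,
\begin{equation}\label{e:bounds}
D(j-1)\vee A(j)+a_0T(j)\le D(j)\le D(j-1)\vee A(j+K-1)+T(j)/\mu(K).
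\end{equation}

\begin{lemma}\label{l:comp}
Let $(A,D)$ and $(A',D')$ satisfy \eqref{e:dyn} with the same requirements.
\begin{itemize}
\item[(i)] If $A\le A'+c$ and $D(k)\le D'(k)+c$, then $D(j)\le D'(j)+c$ for $j\ge k$.
\item[(ii)] If $X_D(t_0)<X_{D'}(t_0)$ and $X_A\le X_{A'}$ on $[t_0,t_1]$, then $X_D\le X_{D'}$ on $[t_0,t_1]$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (i) follows by induction, since $\mu$ is nondecreasing and \eqref{e:dyn} commutes with time translation. For (ii), we show that $D'(j)\le D(j)$ whenever $t_0<D(j)\le t_1$. This is clear if $D'(j)\le t_0$, which includes the first such $j$. For the other $j$ we have $[D(j-1),D(j)]\subset[t_0,t_1]$, and the same induction applies.
\end{proof}

\subsection{Stationary framework}

Let $\tau=\{\tau(j);j\in\Z\}$ be a stationary sequence of positive integrable variables. Denote the almost sure limit of its averages by $\bar\tau$. We call $\tau$ an \emph{input} if $\bar\tau>a_0$ a.s., and an \emph{$a$-input} if $\bar\tau=a>a_0$ a.s. An ergodic sequence with mean $a>a_0$ is an $a$-input, and its rate is $1/a$. The arrival epochs are given by $A(0)=0$ and $A(j)-A(j-1)=\tau(j)$.

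Inputs that are considered together are jointly stationary, and jointly independent of the requirements at the stations which they feed. They are served with the same requirements.

\begin{lemma}\label{l:stat}
For an input $\tau$, there is an a.s.\ unique solution $D$ of \eqref{e:dyn} whose sojourn times $S=D-A$ are jointly stationary with $(\tau,T)$. It is the increasing limit, as $k\to-\infty$, of the solutions started empty with customer $k$. It satisfies
\begin{equation}\label{e:loynes}
D(j)\le\sup_{k\le j}\Bigl\{A(k+K-1)+\sum_{r=k}^jT(r)/\mu(K)\Bigr\},\qquad K\ge1 .
\end{equation}
The output $\tau_1(j)=D(j)-D(j-1)$ is an input, and $\bar\tau_1=\bar\tau$.
\end{lemma}

\begin{lemma}\label{l:close}
Let $\tau^{[k]}$ be inputs with bounded means such that the sojourn times $S^{[k]}(0)$ are tight. If $\tau^{[k]}\Rightarrow\tau$ and $\tau$ is positive, then $\tau$ is an input and $(\tau^{[k]},T,S^{[k]})\Rightarrow(\tau,T,S)$.
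\end{lemma}

These lemmas are proved in Appendices A.1 and A.2. Applying Lemma \ref{l:stat} station by station, we obtain the departure epochs $D_i(j)$ of station $i$, where $D_0=A$. We write
\[
\tau_i(j)=D_i(j)-D_i(j-1),\quad S_i=D_i-D_{i-1},\quad X_i=X_{D_i},\quad L_i=X_{i-1}-X_i .
\]
By \eqref{e:bounds}, $\tau_i(j)\ge a_0T_i(j)$ for $i\ge1$. Hence limits in law of outputs are always positive.

The law of an input $\tau$ is a \emph{fixed point} if $\tau_1$ has the same law. Let
\[
\cR=\{a>a_0:\ \text{the law of some $a$-input is a fixed point}\}.
\]
For an $a$-input, the time-stationary law of the queue lengths is given by Palm inversion:
\begin{equation}\label{e:palm}
\E f(L_{N+1},\dots,L_{N+k})=\frac1{ra}\,\E\int_{D_N(0)}^{D_N(r)}f\bigl(L_{N+1}(t),\dots,L_{N+k}(t)\bigr)\,dt .
\end{equation}
The right side does not depend on $r\ge1$.

\subsection{Heavy-traffic conditions and Brownian lines}

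For heavy traffic we take a sequence of lines, indexed by $n$, with a common law of $T$.
\begin{itemize}
\item[(2.c)] The $n$-th line has speeds $\mu^{(n)}(\ell)=1+n^{-1/2}\mu^*(n^{-1/2}\ell)$ for $\ell\ge1$, where $\mu^*:[0,\infty)\to[0,\infty)$ is nondecreasing and $b\equiv\sup\mu^*<\infty$. Its arrival rate is $\lambda_n=1+n^{-1/2}\theta_n$, where $\theta_n\to\theta<b$.
\end{itemize}
The function $\mu^*$ may be discontinuous. For $\theta<b$, define a probability density on $[0,\infty)$ and its mean by
\begin{equation}\label{e:h}
h_\theta(u)=\frac1{C_\theta}\exp\Bigl(\frac1{\sigma^2}\int_0^u\bigl(\theta-\mu^*(v)\bigr)\,dv\Bigr),\qquad m(\theta)=\int_0^\infty u\,h_\theta(u)\,du .
\end{equation}
This is an exponential family, so $m$ is analytic and strictly increasing. Comparison with exponential densities gives $m(\theta)\ge\sigma^2/(b-\theta)$, and $m(\theta)\le\sigma^2/|\theta|$ for $\theta<0$. Thus $m(-\infty)=0$, $m(b-)=\infty$, and $m$ is affine on no interval.

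\begin{definition}\label{d:BL}
Let $Y_i(s)$, $i\ge0$, $s\in\R$, be continuous processes with $Y_0(0)=0$, and let $B_i$, $i\ge1$, be two-sided standard Brownian motions. They form a \emph{Brownian line} if the following hold.
\begin{itemize}
\item[(B1)] For $i\ge1$ we have $Q_i\equiv Y_i-Y_{i-1}\ge0$ and
\[
dY_i=\sigma\,dB_i-v_i\,ds+dI_i,\qquad \mu^*(Q_i-)\le v_i\le\mu^*(Q_i+),
\]
where $\mu^*(0-)=0$, and $I_i$ is nondecreasing and increases only when $Q_i=0$.
\item[(B2)] $B_{i+1}$ is independent of $(Y_0,\dots,Y_i,B_1,\dots,B_i)$ for $i\ge0$.
\item[(B3)] The $Q_i$ and the increments of the $Y_i$ and $B_i$ are jointly stationary in $s$.
\end{itemize}
\end{definition}

The next lemma is a Burke theorem. Its proof in Appendix A.3 uses the time-reversal argument of \cite{HW,OY}.

\begin{lemma}\label{l:burke}
Let $\theta<b$, and let $B_0,B_1,\dots$ be independent two-sided standard Brownian motions. There is an a.s.\ unique Brownian line $Y^\theta$ driven by $B_1,B_2,\dots$ with $Y^\theta_0(s)=\sigma B_0(s)-\theta s$. It satisfies (B1) with $v_i=\mu^*(Q_i)$, and $Y_i^\theta$ is a function of $B_0,\dots,B_i$. The increments of each $Y^\theta_i$ have the same law as those of $Y_0^\theta$. For each $s$, the variables $Q_1(s),Q_2(s),\dots$ are independent with density $h_\theta$.
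\end{lemma}

\subsection{Greedy lattice animals}

Give the sites of $\Z^2$ i.i.d.\ weights distributed as $\xi\ge0$. Let $G(r)$ be the largest weight of a connected set of $r$ sites that contains the origin. By \cite[Proposition 3.4]{Ma},
\[
\limsup_{r\to\infty}G(r)/r\le c\int_0^\infty\P(\xi>x)^{1/2}\,dx\quad\text{a.s.},
\]
where $c$ is universal. The integral is at most $5\|\xi\|_{5/2}$ by Markov's inequality. We use this result in the following form.

\begin{lemma}\label{l:animal}
There is a universal constant $c_0$ with the following property. With probability tending to one as $N\to\infty$, every finite connected set $\Gamma$ that contains a prescribed site has weight at most $c_0\|\xi\|_{5/2}\,(|\Gamma|\vee N)$.
\end{lemma}

\section{Main results}

Our first theorem describes the departure process far down the line.

\begin{theorem}\label{t:fix}
Assume (2.a) and (2.b).
\begin{itemize}
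\item[(i)] For $a>a_0$ and any two $a$-inputs, $\E|\tau_N(0)-\tau'_N(0)|\to0$ as $N\to\infty$.
\item[(ii)] The set $\cR$ is closed in $(a_0,\infty)$, and $\inf\cR=a_0$. For $a\in\cR$, exactly one fixed point $\nu_a$ is the law of an $a$-input, and it is ergodic.
\item[(iii)] If $a$ lies in a bounded component $(a_1,a_2)$ of $(a_0,\infty)\setminus\cR$, let $\nu_a$ be the mixture of $\nu_{a_1}$ and $\nu_{a_2}$ with mean $a$. If $a>\sup\cR$, let $\nu_a=\nu_{\sup\cR}$. Then, for every $a>a_0$, every $a$-input and every $k\ge1$, the law of $(\tau_N,S_{N+1},\dots,S_{N+k})$ converges as $N\to\infty$ to the law of $(\tau,S_1,\dots,S_k)$ under $\nu_a$.
\item[(iv)] The mean sojourn time $W(a)=\E_{\nu_a}S_1(0)$ is finite and continuous on $(a_0,\infty)$. For $a<a'$, there are inputs $\tau\le\tau'$ with laws $\nu_a$ and $\nu_{a'}$, and they satisfy $S_1'\le\kappa S_1$.
\end{itemize}
\end{theorem}

In view of Little's formula, we define the density of customers at rate $\lambda$ by
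\[
\rho(\lambda)=\lambda W(1/\lambda)\quad(0<\lambda<\mu_\infty),\qquad\rho(0)=0 .
\]
By (iv), $\rho$ is continuous on $[0,\mu_\infty)$. It governs the line out of equilibrium.

\begin{theorem}\label{t:hyd}
Assume (2.a) and (2.b). For each $N$, let the line be empty at time $0$ and be fed by a counting process $X^N_0$. Let $X_i^N(t)$ be the number of departures from station $i$ by time $t$. Suppose that $N^{-1}X_0^N(Nt)\to u_0(t)$ in probability for each $t$, where $u_0$ is bounded, vanishes on $(-\infty,0]$, and has a Lipschitz constant $\bar\lambda\in(0,\mu_\infty)$. Then
\[
N^{-1}X^N_{\fl{Nx}}(Nt)\to u(x,t)
\]
in probability, locally uniformly on $[0,\infty)\times\R$. Here $u$ is the unique bounded uniformly continuous viscosity solution of
\begin{equation}\label{e:HJ}
\partial_xu+\rho(\partial_tu)=0\quad(x>0),\qquad u(0,\cdot)=u_0,
\end{equation}
where $\rho$ may be replaced outside $[0,\bar\lambda]$ by any bounded uniformly continuous extension.
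\end{theorem}

In terms of the local flow $\lambda=\partial_tu$, equation \eqref{e:HJ} is the conservation law $\partial_t\rho(\lambda)+\partial_x\lambda=0$. In general, neither $\rho$ nor $\nu_a$ is explicit. Both become explicit in heavy traffic. A superscript $(n)$ refers to the $n$-th line.

\begin{theorem}\label{t:ht}
Assume (2.a)--(2.c), and feed the $n$-th line by an arbitrary $(1/\lambda_n)$-input. For every $k\ge1$ and every bounded continuous $f$, the time-stationary queue lengths satisfy
\begin{equation}\label{e:prod}
\lim_{n\to\infty}\limsup_{N\to\infty}\Bigl|\E f\Bigl(\frac{L^{(n)}_{N+1}}{\sqrt n},\dots,\frac{L^{(n)}_{N+k}}{\sqrt n}\Bigr)-\int f(u_1,\dots,u_k)\prod_{i=1}^kh_\theta(u_i)\,du\Bigr|=0 .
\end{equation}
Moreover, $n^{-1/2}\rho^{(n)}(\lambda_n)\to m(\theta)$. Under the fixed point $\nu^{(n)}_{1/\lambda_n}$, the processes
\begin{equation}\label{e:Yn}
Y_i^{(n)}(s)=n^{-1/2}\bigl(D_i(\fl{ns})-\fl{ns}\bigr),\qquad i\ge0,
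\end{equation}
converge jointly in law, for locally uniform convergence, to the Brownian line $Y^\theta$.
\end{theorem}

\begin{remark}
With unit speeds to leading order, the density in \cite[Theorem 3.2]{KMS} is proportional to $\exp\int_0^u2(\theta-\mu^*(v))/(\sigma_A^2+\sigma_S^2)\,dv$. Thus $h_\theta$ is that density with $\sigma_A^2=\sigma_S^2=\sigma^2$. Far down the line, speed control changes the law of each queue, but it does not change the heavy-traffic variance of the stream that the queue passes on.
\end{remark}

\begin{remark}\label{r:gap}
We expect that $\cR=(a_0,\infty)$, as for exponential service, but we do not prove it. Any missing rates form intervals that vanish on the heavy-traffic scale. Indeed, $W^{(n)}$ is affine on each interval that misses $\cR^{(n)}$, while $m$ is affine on no interval. So, for $\theta'<\theta''<b$ and all large $n$, Theorem \ref{t:ht} gives an ergodic fixed point with rate between $1+n^{-1/2}\theta'$ and $1+n^{-1/2}\theta''$.
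\end{remark}

\section{Comparison of time lags}

We start with a fact about real functions. We then apply it to two streams passing through the same station, and finally to two Brownian lines.

\subsection{Basic facts}

Let $\Phi$ and $\Psi$ be continuous functions of locally bounded variation. We say that \emph{$\Phi$ follows $\Psi$} if $\Phi$ is nonincreasing on every interval where $\Phi>\Psi$, and nondecreasing on every interval where $\Phi<\Psi$. For $J=[s,t]$, let $V_J(\cdot)$ be the total variation on $J$, and put
\begin{align*}
\Omega_J(\Psi)&=V_J(\Psi)-|\Psi(t)-\Psi(s)|,\\
\Lambda(J)&=V_J(\Psi)-V_J(\Phi)+|\Phi-\Psi|(s)-|\Phi-\Psi|(t).
\end{align*}
Thus $\Omega_J(\Psi)$ measures how far $\Psi$ is from being monotone on $J$. We call $\Lambda$ the \emph{loss}. It is additive over adjacent intervals.

\begin{lemma}\label{l:follow}
Let $\Phi$ follow $\Psi$. Then
\begin{equation}\label{e:loss}
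\Lambda(J)\ge0,\qquad\Lambda(J)\ge\Omega_J(\Psi)-2V_J(\Phi).
\end{equation}
If $\Psi$ is nondecreasing and $\Phi(s)\le\Psi(s)$, then on $[s,\infty)$ we have $\Phi\le\Psi$ and $\Phi$ is nondecreasing.
\end{lemma}
\begin{proof}
Let $g=\Phi-\Psi$. Since $g$ is continuous and of locally bounded variation, the measure $|dg|$ does not charge $\{g=0\}$, and $d|g|=\operatorname{sgn}(g)\,dg$. So $d\Phi=d\Psi$ on $\{g=0\}$, while $\operatorname{sgn}(g)\,d\Phi=-|d\Phi|$ on $\{g\ne0\}$. Hence
\[
|d\Psi|-|d\Phi|-d|g|=1(g\ne0)\bigl(|d\Psi|+\operatorname{sgn}(g)\,d\Psi\bigr)\ge0 ,
\]
which is the first inequality. The second follows from $|g(t)|-|g(s)|\le|\Psi(t)-\Psi(s)|+V_J(\Phi)$. If $\Psi$ is nondecreasing, then $g$ cannot increase while it is positive, so it stays nonpositive. Then $d\Phi\ge0$ both on $\{g<0\}$ and on $\{g=0\}$.
\end{proof}

\subsection{Lags at one station}

Consider two copies $(A,D)$ and $(A',D')$ of a station with the same requirements. Either both are in the stationary regime, or both are started empty with customer $k$. Put $s_j=A(j)+A'(j)$. The \emph{input lag} $\Psi$ is the linear interpolation of the values $\Psi(s_j)=A'(j)-A(j)$.

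\begin{lemma}\label{l:lag}
There is a $1$-Lipschitz function $\Phi$, the \emph{output lag}, that follows $\Psi$ and satisfies
\[
\Phi\bigl(D(j)+D'(j)\bigr)=D'(j)-D(j).
\]
For an empty start, it is defined on $[s_k,\infty)$ and $\Phi(s_k)=\Psi(s_k)$. At the times $t=(s-\Phi(s))/2$ and $t'=(s+\Phi(s))/2$, the two servers have done the same work on every customer. For a.e.\ $s$ at which $L(t)$ and $L'(t')$ are both positive,
\begin{equation}\label{e:slope}
\frac{d\Phi}{ds}=\frac{\mu(L(t))-\mu(L'(t'))}{\mu(L(t))+\mu(L'(t'))}.
\end{equation}
\end{lemma}
\begin{proof}
A continuous curve in the $(t,t')$-plane along which both coordinates are nondecreasing is the graph of a $1$-Lipschitz function $s=t+t'\mapsto t'-t$. The graph of $\Psi$ is the polygonal line $\mathcal C$ through the points $P_j=(A(j),A'(j))$. We construct the graph of $\Phi$. A point of it lies above $\mathcal C$ exactly when $\Phi>\Psi$.

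Let $R_j=(D(j),D'(j))$. The pair of times at which customer $j$ begins service is the coordinatewise maximum $R_{j-1}\vee P_j$. Join this point to $R_j$ by the pairs $(t,t')$ at which $j$ has received equal work in the two copies. On this piece, $\mu(L(t))\,dt=\mu(L'(t'))\,dt'$, which is \eqref{e:slope}. Above $\mathcal C$ we have $X_{A'}(t')\ge X_A(t)$. Hence $L'(t')\ge L(t)$ there, and $\Phi$ is nonincreasing. The situation below $\mathcal C$ is symmetric.

It remains to join $R_{j-1}$ to $R_{j-1}\vee P_j$ when these points differ. Suppose that $D(j-1)<A(j)$ and $D'(j-1)\ge A'(j)$. Then we use the horizontal segment. It lies above $\mathcal C$, and $\Phi$ decreases on it. In the symmetric case we use the vertical segment. If both servers become idle, then $R_{j-1}$ lies in the rectangle with corners $P_{j-1}$ and $P_j$. We move horizontally if it is above $\mathcal C$ and vertically if it is below, until we meet $\mathcal C$, and then we run along $\mathcal C$ to $P_j$. On all these connecting pieces, $\Phi$ follows $\Psi$ and at least one server is idle.
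\end{proof}

\begin{lemma}\label{l:contr}
Let two inputs $\tau$ and $\tau'$ feed the same station.
\begin{itemize}
\item[(i)] If $\tau\le\tau'$, then $\tau_1\le\tau_1'$ and $S'\le\kappa S$.
\item[(ii)] $\E|\tau_1(0)-\tau_1'(0)|+\E\Lambda([s_0,s_1])\le\E|\tau(0)-\tau'(0)|$.
\item[(iii)] If $|A-A'|\le H$, then $|D-D'|\le H$.
\end{itemize}
\end{lemma}
\begin{proof}
For (i) and (iii), it is enough to consider an empty start, by Lemma \ref{l:stat}. Then (iii) follows from Lemma \ref{l:comp}(i). In (i), $\Psi$ is nondecreasing. By Lemma \ref{l:follow}, so is $\Phi$, which gives $\tau_1\le\tau_1'$. Also $\Phi(s_j)\le\Psi(s_j)$, so the times associated with $s_j$ satisfy $t\ge A(j)$ and $t'\le A'(j)$. Hence the work present just after the arrival of $j$ is no larger in the primed copy. A sojourn time lies between this work divided by $\mu_\infty$ and this work divided by $\mu(1)$. This proves (i).

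For (ii), note that $V_{[s_0,s_M]}(\Psi)=\sum_{j=1}^M|\tau-\tau'|(j)$. Since $\Phi$ is $1$-Lipschitz,
\[
\sum_{j=1}^M|\tau_1-\tau_1'|(j)\le V_{[s_0,s_M]}(\Phi)+S(M)+S'(M).
\]
By the definition of the loss, it follows that
\[
\sum_{j=1}^M\Bigl(|\tau_1-\tau_1'|(j)+\Lambda([s_{j-1},s_j])\Bigr)\le\sum_{j=1}^M|\tau-\tau'|(j)+|\Phi-\Psi|(s_0)+S(M)+S'(M).
\]
The summands are stationary and nonnegative, and the last three terms are tight. Divide by $M$, apply the ergodic theorem, and take expectations.
\end{proof}

\subsection{Inputs at bounded distance}

One long service makes both queues large, and then the two servers run at almost the same speed. The output lag is nearly constant during this time, so any oscillation of the input lag is lost. This is the idea of the next lemma.

\begin{lemma}\label{l:bdd}
If two $a$-inputs satisfy $|A-A'|\le H$ for a constant $H$, then $\E|\tau_i(0)-\tau_i'(0)|\to0$ as $i\to\infty$.
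\end{lemma}
\begin{proof}
Let $\Psi_i$, $\Phi_i$ and $\Lambda_i$ belong to station $i+1$. Fix $M\ge1$, and let $J_i$ be the interval $[s_0,s_M]$ of that station. By Lemma \ref{l:contr}(ii), $\sum_i\E\Lambda_i(J_i)<\infty$.

By Lemma \ref{l:contr}(iii), $|D_i-D_i'|\le H$ for all $i$, so $|\Psi_i|\le H$. The bound $|\Phi_i|\le H$ holds at the departure points, and hence everywhere, because $\Phi_i$ follows $\Psi_i$. So the times $t,t'$ associated with any $s\in J_i$ lie in $[D_i(0)-H,\,D_i(M)+H]$.

Let $\eps>0$ and
\[
E_i=\bigl\{|J_i|\le C,\ \ D_i(0)-D_i(K-r)\ge2H,\ \ D_i(M)-D_i(-r)\le C'\bigr\}.
\]
We choose $C$, then $K$, then $r$, then $C'$, so that $C(\mu_\infty-\mu(K))\le\eps\mu(1)$ and $\P(E_i)\ge1-\eps$ for all $i\ge1$. This is possible because $\tau_i$ and $\tau_i'$ have mean $a$ and $\tau_i(j)\ge a_0T_i(j)$.

Suppose that $E_i$ occurs and that $T_{i+1}(-r)>\mu_\infty(C'+2H)$. Throughout the time interval above, in both copies, customer $K-r$ has arrived and customer $-r$ has not left. Both queue lengths therefore exceed $K$, and \eqref{e:slope} gives $V_{J_i}(\Phi_i)\le\eps$. The condition on $T_{i+1}(-r)$ is independent of $(D_i,D_i')$, and its probability $p>0$ does not depend on $i$. By \eqref{e:loss},
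\[
\E\Lambda_i(J_i)\ge\eps\,p\,\P\bigl(E_i,\ \Omega_{J_i}(\Psi_i)>3\eps\bigr).
\]
As $\eps$ is arbitrary, $\Omega_{J_i}(\Psi_i)\to0$ in probability. It is bounded by $2HM$, so its mean also tends to zero. Finally,
\[
M\,\E|\tau_i(0)-\tau_i'(0)|=\E V_{J_i}(\Psi_i)\le2H+\E\,\Omega_{J_i}(\Psi_i).
\]
Let $i\to\infty$ and then $M\to\infty$.
\end{proof}

\subsection{Invariant Brownian lines}

Call a Brownian line \emph{invariant} if $\E|Y_0(1)|<\infty$ and the law of the increments of $Y_i$ does not depend on $i$.

\begin{lemma}\label{l:class}
For an invariant Brownian line, let $\Theta=-\lim_{M\to\infty}Y_0(M)/M$, the limit being taken along the integers. Then $\Theta<b$ a.s., and given $\Theta=\theta$ the line has the law of $Y^\theta$.
\end{lemma}
\begin{proof}
The $Q_i$ are stationary, so every $Y_i$ has slope $-\Theta$. For $i\ge1$, the process $Y_i(s)-\sigma B_i(s)+bs$ is nondecreasing, with stationary integrable increments and slope $b-\Theta$. Hence $\Theta\le b$, and on $\{\Theta=b\}$ this process is constant. On that event $Q_2(s)-Q_2(0)=\sigma(B_2(s)-B_1(s))$. Since $Q_2$ is stationary, the event is null.

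Conditioning on $\Theta$ preserves all the assumptions, so we may suppose that $\Theta=\theta$ is constant. Construct $Y^\theta$ from the same $B_1,B_2,\dots$ and an independent $B_0$, and let $Z_i=Y_i-Y_i^\theta$. For $i\ge1$ the noise cancels, so $\E V_{[0,1]}(Z_i)<\infty$. Where $Z_{i+1}>Z_i$, we have $Q_{i+1}>Q^\theta_{i+1}\ge0$. There $I_{i+1}$ is constant and $v_{i+1}\ge v^\theta_{i+1}$, so $Z_{i+1}$ is nonincreasing. With the symmetric statement, this shows that $Z_{i+1}$ follows $Z_i$. Let $\Lambda_i$ be the loss. The ergodic theorem gives, as in Lemma \ref{l:contr}(ii),
\[
\E V_{[0,1]}(Z_{i+1})+\E\Lambda_i([0,1])\le\E V_{[0,1]}(Z_i).
\]
Therefore $\E\Lambda_i([0,M])\to0$ for every $M$.

Fix $M$ and $\eps>0$, and take $K>0$ with $M(b-\mu^*(K))\le\eps$. For $s\in[0,M]$,
\[
Q_{i+1}(s)\ge\sigma\bigl(B_{i+1}(s)-B_{i+1}(-1)\bigr)-b(M+1)-\bigl(Y_i(s)-Y_i(-1)\bigr),
\]
and the same bound holds for $Y^\theta$. There is a constant $C$ such that, for every $i$, the oscillations of $Y_i$ and $Y_i^\theta$ on $[-1,M]$ are at most $C$ with probability at least $1-\eps$. Given $(Y_i,Y_i^\theta)$ in this event, both queues exceed $K$ on $[0,M]$ with probability at least some $p>0$ that does not depend on $i$. In that case $V_{[0,M]}(Z_{i+1})\le\eps$. As in Lemma \ref{l:bdd}, \eqref{e:loss} now shows that $\Omega_{[0,M]}(Z_i)\to0$ in probability.

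By stationarity and the concavity of $x\mapsto x\wedge1$,
\[
\E\bigl[V_{[0,1]}(Z_i)\wedge1\bigr]\le\E\bigl[\Omega_{[0,M]}(Z_i)\wedge1\bigr]+M^{-1}\E|Z_i(M)-Z_i(0)| .
\]
The last term tends to zero as $M\to\infty$, uniformly in $i$, because both lines are invariant and have slope $-\theta$. Hence $V_{[0,1]}(Z_i)\to0$ in probability, and the same holds on every bounded interval. By invariance, $Y_0$ has the law of $Y_0^\theta$. The uniqueness in Lemma \ref{l:burke} completes the proof.
\end{proof}

\section{Proofs of the main results}

\subsection{Proof of Theorem \ref{t:fix}}

\noindent{\it Step 1: Proof of (i).} Cut $\Z$ into blocks of $M$ consecutive indices, with an independent uniform phase. Let $\Sigma$ and $\Sigma'$ be the sums of $\tau$ and $\tau'$ over a block. On this block put $\tau''=\tau'\Sigma/\Sigma'$ if $\Sigma\le H$, and $\tau''=\tau$ otherwise. Then $\tau''$ is an $a$-input, $|A-A''|\le2H$, and
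\[
\E|\tau''(0)-\tau'(0)|\le M^{-1}\,\E\bigl[|\Sigma-\Sigma'|+(\Sigma+\Sigma')1(\Sigma>H)\bigr].
\]
By the ergodic theorem, the right side can be made arbitrarily small by choosing $M$ and then $H$. Apply Lemma \ref{l:bdd} to $(\tau,\tau'')$ and Lemma \ref{l:contr}(ii) to $(\tau'',\tau')$. This proves (i).

\medskip\noindent{\it Step 2: Existence of fixed points.} Let $a>a_0$, take the input $A(j)=aj$, and choose $K$ with $a\mu(K)>1$. Iterating \eqref{e:loynes} gives
\[
D_N(0)\le\sup\Bigl\{aN(K-1)-aq+\frac1{\mu(K)}\sum_{i=1}^N\sum_{r=k_i}^{j_i}T_i(r)\Bigr\}.
\]
The supremum is over $k_i\le j_i$ with $j_N=0$ and $j_{i-1}=k_i+K-1$, and $q=\sum_{i=1}^N(j_i-k_i)$. If the indices in row $i$ are shifted by $-(N-i)(K-1)$, the double sum runs along a directed path of $q+N$ sites that ends at $(N,0)$.

Cut the shifted rows into aligned cells of $M$ sites. Give each cell the weight $\max|\sum(T_i(r)-1)|$, the maximum being over its subintervals. This weight has $L^3$ norm $O(\sqrt M)$, by the Doob and Marcinkiewicz--Zygmund inequalities. The path meets a connected set of at most $N+q/M+1$ cells. By Lemma \ref{l:animal}, with probability tending to one, the double sum is at most
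\[
q+N+C\sqrt M\,(N+q/M+1)
\]
for all paths, where $C$ does not depend on $M$. Choose $M$ with $1+C/\sqrt M\le a\mu(K)$. We obtain a constant $C_1$ such that
\begin{equation}\label{e:lin}
\P\Bigl(\sum_{i=1}^NS_i(0)\le C_1N\Bigr)\to1 .
\end{equation}

Let the law of $\tau^{[N]}$ be the average of the laws of $\tau_1,\dots,\tau_N$. By \eqref{e:lin}, $\limsup_N\E[S^{[N]}(0)\wedge x]\le C_1$ for every $x$, so these sojourn times are tight. By Lemma \ref{l:close}, any limit point of the laws of $\tau^{[N]}$ is a fixed point. It has $\E\bar\tau\le a$ and $\E S(0)\le C_1$.

Since $\bar\tau_1=\bar\tau$, almost every conditional law of a fixed point given $\bar\tau$ is again a fixed point. Hence there is $a'\in(a_0,a]$ and an $a'$-input whose law is a fixed point with finite mean sojourn time. In particular, $\inf\cR=a_0$.

\medskip\noindent{\it Step 3: Proof of (ii).} Let $a\in\cR$. Apply (i) to an input with a fixed-point law and an independent $a$-input. This shows that $\nu_a$ is unique and that the outputs of every $a$-input converge in law to it. By Step 2, every fixed point is a mixture of the $\nu_a$, $a\in\cR$.

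The outputs of the deterministic input are factors of an i.i.d.\ sequence, so they are ergodic. Let $f$ be a bounded Lipschitz function of finitely many coordinates. By (i), the ergodic average of $f$ under $\nu_a$ is an $L^1$ limit of constants. Hence $\nu_a$ is ergodic.

Let $a<a'$ be in $\cR$, and let $\tau$ have law $\nu_a$. The outputs of $\tau$ and $(a'/a)\tau$ stay ordered by Lemma \ref{l:contr}(i). A limit point of their joint laws gives ordered, jointly stationary inputs with laws $\nu_a$ and $\nu_{a'}$. Their sojourn times satisfy $S'\le\kappa S$. With Step 2, this shows that $W$ is finite on $\cR$.

Now let $a^{[k]}\in\cR$ tend to $a>a_0$. The sojourn times under $\nu_{a^{[k]}}$ are tight by the domination just proved. By Lemma \ref{l:close}, a limit point $\nu$ of these laws is a fixed point. The ordered couplings and Fatou's lemma give, for every $k$ and $M$,
\[
\E_\nu|A(M)/M-a|\le\E_{\nu_{a^{[k]}}}|A(M)/M-a|+|a-a^{[k]}| .
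\]
Letting $M\to\infty$ and then $k\to\infty$, we get $\bar\tau=a$ under $\nu$. Hence $\cR$ is closed.

\medskip\noindent{\it Step 4: Proof of (iii).} For $a>a_0$ we define a \emph{reference input} $\tau^a$. Let $a_1\le a\le a_2$ be the nearest points of $\cR$ on each side, so that $a_1=a_2=a$ if $a\in\cR$. Take $\tau^{a_1}\le\tau^{a_2}$ with laws $\nu_{a_1}$ and $\nu_{a_2}$, and let $\tau^a$ be their convex combination with mean $a$. If $a>\sup\cR$, there is no $a_2$, and we put $\tau^a=(a/a_1)\tau^{a_1}$. By Lemma \ref{l:contr}(i),
\begin{equation}\label{e:sand}
\tau_i^{a_1}\le\tau_i^a\le\tau_i^{a_2},\qquad S_i^a\le\kappa S_i^{a_1},
\end{equation}
where the bound with $a_2$ is omitted if there is no $a_2$.

Apply (i) to $\tau^a$ and $\tau^a_1$, regarded as inputs of the stations $2,3,\dots$. It shows that the laws of $\tau^a_N$ and $\tau^a_{N+1}$ have the same limit along any subsequence on which one of them converges. By \eqref{e:sand} and Lemma \ref{l:close}, every such limit is a fixed point. By \eqref{e:sand}, it is a mixture of $\nu_{a_1}$ and $\nu_{a_2}$ only. If $a_2$ exists, then $\tau_N^a(0)$ is uniformly integrable and the mixture has mean $a$. Hence $\tau^a_N\Rightarrow\nu_a$. By (i), $\tau_N\Rightarrow\nu_a$ for every $a$-input $\tau$.

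We next show that $S_{N+1}(0)$ is tight. Take $\tau$ independent of the reference input, and choose $K$ and $\eps>0$ with $1/\mu(K)+\eps<a_1$. By \eqref{e:loynes},
\[
S_{N+1}(0)\le\sum_{j=1}^K\tau_N(j)+\sup_{k\le0}\sum_{r=k}^0\Bigl(\frac{T_{N+1}(r)}{\mu(K)}-\tau_N(r+K)\Bigr).
\]
By (i) and \eqref{e:sand}, $\E(\tau_N^{a_1}(0)-\tau_N(0))^+\to0$. So, by the maximal ergodic inequality, with probability tending to one the supremum does not decrease when $\tau_N$ is replaced by $\tau_N^{a_1}-\eps$. The new supremum is finite and its law does not depend on $N$. This proves tightness. Lemma \ref{l:close}, applied to $k$ consecutive stations, now gives (iii).

\medskip\noindent{\it Step 5: Proof of (iv).} The outputs of the deterministic inputs with means $a<a'$ are ordered. A limit point of their joint laws gives $\tau\le\tau'$ with laws $\nu_a$ and $\nu_{a'}$, and $\E[\tau'(0)-\tau(0)]\le a'-a$. Thus $a\mapsto\nu_a$ is weakly continuous. Since $S'\le\kappa S$, the sojourn times are uniformly integrable for $a$ bounded away from $a_0$. By Lemma \ref{l:close}, $W$ is continuous. \qed

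\subsection{Proof of Theorem \ref{t:hyd}}

We first show that the reference inputs produce affine profiles, including for $a\notin\cR$.

\begin{lemma}\label{l:aff}
Let $0<\lambda<\mu_\infty$ and $a=1/\lambda$. For the reference input $\tau^a$,
\[
N^{-1}X_{\fl{Nx}}(Nt)\to\lambda t-\rho(\lambda)x
\]
in probability, locally uniformly on $[0,\infty)\times\R$.
\end{lemma}
\begin{proof}
First consider the line under $\nu_{a'}$ with $a'\in\cR$. The sequence $S_i(j)$ is stationary in $i$, so $M^{-1}\sum_{i\le M}S_i(j)$ converges in $L^1$. The limit does not depend on $j$, because
\[
\sum_{i=1}^M\bigl(S_i(j)-S_i(j-1)\bigr)=\tau_M(j)-\tau(j).
\]
The input and the requirements are jointly ergodic under the shift of $j$, so the limit is $W(a')$.

Let $c$ be the slope of the affine function $W$ on $[a_1,a_2]$ if $a_1<a<a_2$, and let $c=0$ otherwise. Put $\gamma=W(a)-ca$ and
\[
\Delta_M(i,j)=D_{i+M}\bigl(j-\fl{cM}\bigr)-D_i(j).
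\]
Under each ergodic component $\nu_{a'}$ of $\nu_a$, we have $\Delta_M(0,0)/M\to W(a')-ca'=\gamma$ in $L^1$. Hence
\[
\eps_M\equiv\E_{\nu_a}|\Delta_M(0,0)/M-\gamma|\to0 .
\]

For the reference input, the law of $\Delta_M(i,j)$ does not depend on $j$. These variables are uniformly integrable in $i$ by \eqref{e:sand}. By Theorem \ref{t:fix}(iii), $\E|\Delta_M(i,j)/M-\gamma|\to\eps_M$ as $i\to\infty$. Let $r=\fl{Nx/M}$ and $y\in\R$. Adding $r$ consecutive increments, we get
\[
\limsup_{N\to\infty}\E\Bigl|\frac{D_{rM}(\fl{Ny})-A(\fl{Ny}+r\fl{cM})}N-\gamma x\Bigr|\le x\,\eps_M .
\]
The term with $A$, divided by $N$, converges to $a(y+x\fl{cM}/M)$. The stations between $rM$ and $\fl{Nx}$ add a delay of bounded mean. Letting $M\to\infty$, we obtain $N^{-1}D_{\fl{Nx}}(\fl{Ny})\to W(a)x+ay$ in probability. Inversion in $y$ gives the pointwise limit in the lemma. It is locally uniform because $X_i(t)$ is monotone in $i$ and in $t$.
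\end{proof}

\begin{proof}[Proof of Theorem \ref{t:hyd}]
Every subsequence has a further subsequence along which the scaled input converges a.s., and the convergence in Lemma \ref{l:aff} holds a.s.\ for all rational $\lambda$. All these lines use the same requirements. Fix such a subsequence and a sample point. Let $\overline u(z)$ and $\underline u(z)$ be the upper and lower limits of $N^{-1}X^N_{\fl{Nx}}(Nt)$ as $N\to\infty$ and $(x,t)\to z$. They are bounded, nonincreasing in $x$ and nondecreasing in $t$. They are upper and lower semicontinuous, respectively. It is enough to show that $\overline u=\underline u=u$.

Call $\psi(x,t)=c+\lambda t-\rho(\lambda)x$ a \emph{plane} if $c\in\R$ and $\lambda\in(0,\mu_\infty)$ is rational. Every plane is the limit of time translates of a reference line. We claim:
\begin{itemize}
\item[(5.a)] If $\overline u\le\psi$ on the sides $x=x_1$ and $t=t_1$ of a rectangle $[x_1,x_2]\times[t_1,t_2]$, then $\overline u\le\psi$ on the rectangle. The same holds for the inequality $\underline u\ge\psi$.
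\end{itemize}
Indeed, for large $N$, the line lies strictly below the reference line with limit $\psi+\eps$ on a neighborhood of the two sides. Lemma \ref{l:comp}(ii), applied station by station, extends the ordering to a slightly larger rectangle. Then let $\eps\downarrow0$. The second statement is symmetric.

Since $X_i^N\le X_0^N$, we have $\overline u(0,\cdot)\le u_0$. For $t_0\ge0$, take a plane with $\lambda>\bar\lambda$ and $\psi(0,t_0)=u_0(t_0)$. It lies below $u_0$ on $\{0\}\times[-1,t_0]$ and below zero on $t=-1$. The same comparison gives $\underline u(0,t_0)\ge u_0(t_0)$. Hence $\overline u(0,\cdot)=\underline u(0,\cdot)=u_0$.

Let a smooth function with gradient $(-p,q)$ touch $\overline u$ from above at $z_0=(x_0,t_0)$, where $x_0>0$. By monotonicity, $p,q\ge0$. Suppose that $q<\mu_\infty$ and $\rho(q)>p$. Choose a rational $\lambda\in(0,q)$ with $\rho(\lambda)>p$, and the plane of this slope with $\psi(z_0)=\overline u(z_0)$. For $x\le x_0$ and $t\le t_0$,
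\[
(\psi-\overline u)(x,t)\ge(q-\lambda)(t_0-t)+(\rho(\lambda)-p)(x_0-x)-o\bigl(|(x,t)-z_0|\bigr).
\]
So $\overline u\le\psi-\eps$, for some $\eps>0$, on the two far sides of a small square with upper corner $z_0$. By (5.a) this inequality holds at $z_0$, a contradiction. Hence $\rho(q)\le p$ whenever $q<\mu_\infty$. In the same way, using $\lambda>q$, a function that touches $\underline u$ from below has $\rho(q)\ge p$ whenever $q<\mu_\infty$.

Let $\tilde\rho$ be continuous, equal to $\rho$ on $[0,\bar\lambda]$, between $0$ and $\rho$ on $[0,\mu_\infty)$, and zero elsewhere. Then $\overline u$ is a subsolution of $\partial_xu+\tilde\rho(\partial_tu)=0$. Define
\[
\tilde u(x,t)=\min_{r\ge0}\{\underline u(x,t-r)+\bar\lambda r\}\le\underline u(x,t).
\]
This function is lower semicontinuous, equals $u_0$ at $x=0$, and is nondecreasing and $\bar\lambda$-Lipschitz in $t$. A function that touches it from below has $q\in[0,\bar\lambda]$, and a translate of that function touches $\underline u$ from below. So $\tilde u$ is a supersolution.

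For a uniformly continuous Hamiltonian that depends only on the gradient, a bounded upper semicontinuous subsolution lies below a bounded lower semicontinuous supersolution with the same uniformly continuous data (see \cite{Ba}). Thus $\overline u\le\tilde u\le\underline u$. The three functions coincide and solve the equation. Their slopes in $t$ lie in $[0,\bar\lambda]$, so the extension of $\rho$ is irrelevant.
\end{proof}

\subsection{Proof of Theorem \ref{t:ht}}

The proof has three parts. We first find the limit of the mean queue length. We then show that every limit of the fixed points is a mixture of the lines $Y^{\theta'}$. Finally, we show that the mixture is trivial.

\begin{lemma}\label{l:mean}
Under (2.a)--(2.c), $\widehat\rho_n\equiv n^{-1/2}\rho^{(n)}(\lambda_n)\to m(\theta)$.
\end{lemma}
\begin{proof}
Take $n\ge b^2$, so that busy servers have speeds in $[1,2]$. Feed the $n$-th line by its reference input of rate $\lambda_n$. In this proof, time is measured in units of $n$. Put
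\[
\widehat X_i(t)=n^{-1/2}(X_i(nt)-nt),\qquad\widehat L_i=\widehat X_{i-1}-\widehat X_i .
\]

\noindent{\it Step 1: Coupling.} Let $1/\delta$ be an integer, and cut $[0,\infty)$ into blocks $[k\delta,(k+1)\delta)$. For each station and block, take a fresh i.i.d.\ sequence of requirements, and use it in order for the services that begin in that block. This does not change the law of the line, since a requirement is independent of the input and of everything that happens before its service begins.

For one station $i$ and one block, let $\cN$ be the renewal counting process of this sequence, and put $\widehat\cN(r)=n^{-1/2}(\cN(nr)-nr)$. Let $B$ be a standard Brownian motion on $[0,\delta]$, coupled with the sequence so that $\widehat\cN(\delta)+\sigma B(\delta)\to0$ in probability. We do this independently for all stations and blocks. Concatenating the pieces and extending them independently to negative times, we obtain independent Brownian motions $B_i$. For each block, define
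\begin{align*}
\chi&=\sup_{0\le r\le\delta(1+b/\sqrt n)}\bigl\{|\widehat\cN(r)+\sigma B(\delta)|-\sqrt n\,(\delta-r)^+\bigr\},\\
\omega&=\sup_{r\le2\delta}|\widehat\cN(r)|+\sigma\sup_{r\le\delta}|B(r)|,\\
\zeta&=n^{-1/2}\bigl(1+\text{the largest of the first $\cN(2n\delta)+1$ requirements}\bigr).
\end{align*}
Every service that begins in the block has a requirement of at most $\sqrt n\,\zeta$.

Wald's identity gives $\E\zeta^3=O(n^{-1/2})$. Apply the Burkholder--Rosenthal inequality to the centered sums of the requirements, stopped at $\cN(2n\delta)+1$. This gives $\limsup_n\E\omega^3\le C\delta^{3/2}$. By the functional central limit theorem, $\chi\to0$ in probability. Since $0\le\chi\le\omega$, this convergence also holds in $L^{5/2}$.

A \emph{cell} consists of a station and a unit time interval $[k,k+1)$. Give it the weight $\xi=\sum(\chi+\zeta)+\max\omega$, where the sum and the maximum are over its $1/\delta$ blocks. These weights are i.i.d., and
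\begin{equation}\label{e:eps}
\eps_n\equiv c_0\|\xi\|_{5/2}\quad\text{satisfies}\quad\limsup_{n\to\infty}\eps_n\le C\delta^{1/6}.
\end{equation}

\noindent{\it Step 2: Error at one station.} For $s\le t$, let
\[
e_i(s,t)=\widehat X_i(t)-\widehat X_i(s)+\sigma\bigl(B_i(t)-B_i(s)\bigr)-\int_s^t\mu^*(\widehat L_i(u))\,du .
\]
Let $s'$ be the time at which the service in progress at time $s$ began, with $s'=s$ if there is none. Suppose that $s'\ge0$. Let $G_i(s,t)$ be the total weight of the cells of station $i$ that meet $[s',t]$. We claim that
\begin{equation}\label{e:err}
e_i(s,t)\le4G_i(s,t),\qquad e_i(s,t)\ge-4G_i(s,t)\ \text{ if station $i$ is busy on $(s,t)$}.
\end{equation}

Consider a block that starts at $u_0$. Let $R$ be the work that remains at $u_0$ from a service begun earlier, and let $w(u)$ be the work done during $(u_0,u]$. Within the block,
\begin{align*}
\widehat X_i(u)-\widehat X_i(u_0)={}&\widehat\cN\bigl((w(u)-R)^+/n\bigr)\\
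&+n^{-1/2}\bigl\{w(u)-n(u-u_0)-R\wedge w(u)+1(0<R\le w(u))\bigr\}.
\end{align*}
Also $dw\le(n+\sqrt n\,\mu^*(\widehat L_i))\,du$, with equality while the server is busy. So a part of a block contributes at most $2\omega+n^{-1/2}$ to $e_i$. If the server is busy there, it contributes at least $-2\omega$ minus the increment of $n^{-1/2}(R\wedge w)$.

For a whole block, put $\bar w=n\delta+\sqrt n\int\mu^*(\widehat L_i)\,du$. There are at most $\cN(\bar w)+1$ departures, so the contribution is at most $\chi+n^{-1/2}$. If the server is busy throughout, then $w=\bar w\ge n\delta$ at the end of the block. The contribution is then at least $-\chi-2n^{-1/2}(R\wedge\bar w)$.

The increments of $R\wedge w$ over $[s,t]$ add up to the work done during $[s,t]$ on services that began in an earlier block. Each such service began in $[s',t]$ and was the last to begin in its block. So this work is at most $\sqrt n\sum\zeta$, the sum being over the blocks that meet $[s',t]$. There are at most two partial blocks, and \eqref{e:err} follows.

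\medskip\noindent{\it Step 3: Errors along a path.} Let $\theta'<b$. Construct $Y^{\theta'}$ from $B_1,B_2,\dots$ and an independent $B_0$, and put $Z_i=\widehat X_i+Y_i^{\theta'}$. Then $Z_{i-1}-Z_i=\widehat L_i-Q_i$, and
\begin{equation}\label{e:Z}
Z_i(t)-Z_i(s)=e_i(s,t)+\int_s^t\bigl(\mu^*(\widehat L_i)-\mu^*(Q_i)\bigr)\,du+I_i(t)-I_i(s).
\end{equation}
Fix $\delta$ and $n$ with $\eps_n\le1/2$, and let $N\to\infty$. Consider the rectangle $0\le i\le N$, $N\le t\le2N$, and let $\partial$ be the union of its sides $i=0$ and $t=N$. By Lemma \ref{l:aff}, with probability tending to one, every station $i\le N$ has a departure during $(0,N]$. Then \eqref{e:err} applies throughout the rectangle.

We trace a path backward from $(N,2N)$. Put $t_N=2N$ and
\[
t_{i-1}=N\vee\sup\{u\in[N,t_i]:Z_i(u)\ge Z_{i-1}(u)\}.
\]
On $(t_{i-1},t_i]$ we have $\widehat L_i>Q_i\ge0$, so the server is busy. By \eqref{e:err} and \eqref{e:Z},
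\[
Z_i(t_i)\ge Z_i(t_{i-1})-4G_i(t_{i-1},t_i).
\]
If $t_{i-1}=N$, we stop. Otherwise $Z_i(t_{i-1})\ge Z_{i-1}(t_{i-1})-n^{-1/2}$, since the jumps of $\widehat L_i$ have size $n^{-1/2}$. We then continue from $(i-1,t_{i-1})$ until we reach $\partial$. Every cell has weight at least $n^{-1/2}$. Hence
\[
Z_N(2N)\ge\inf_\partial Z-5G,
\]
where $G$ is the weight of the set $\Gamma$ of all cells that were used.

The set $\Gamma$ is connected and contains the cell of $(N,2N)$. A service with requirement at most $\sqrt n\,\zeta$ lasts at most $\zeta/\sqrt n$ in our units. So the extensions from $t_{i-1}$ back to $t_{i-1}'$ have total length at most $G$, and $|\Gamma|\le3N+G$. By Lemma \ref{l:animal}, with probability tending to one, $G\le\eps_n(3N+G)$. This gives $G\le6\eps_nN$.

For the upper bound, reverse the inequality in the definition of $t_{i-1}$. Along this path $Q_i>\widehat L_i\ge0$, so $I_i$ is constant and the integrand in \eqref{e:Z} is nonpositive. Thus, with probability tending to one,
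\begin{equation}\label{e:max}
\inf_\partial Z-30\eps_nN\le Z_N(2N)\le\sup_\partial Z+30\eps_nN .
\end{equation}

\noindent{\it Step 4: Conclusion.} Put $\alpha=\theta_n-\theta'$ and $\beta=m(\theta')-\widehat\rho_n$. By Lemmas \ref{l:aff} and \ref{l:burke},
\[
N^{-1}Z_{\fl{Nx}}(Nt)\to\alpha t+\beta x
\]
in probability, uniformly on the two sides and at the corner $(1,2)$. So \eqref{e:max} yields
\[
\min(0,\alpha,\beta)-30\eps_n\le\alpha+\beta\le\max(0,\alpha,\beta)+30\eps_n .
\]
It follows that $\beta\le30\eps_n$ if $\alpha>30\eps_n$, and that $\beta\ge-30\eps_n$ if $\alpha<-30\eps_n$. Let $n\to\infty$ and then $\delta\downarrow0$, using \eqref{e:eps}. We get $\liminf\widehat\rho_n\ge m(\theta')$ for $\theta'<\theta$, and $\limsup\widehat\rho_n\le m(\theta')$ for $\theta'>\theta$. The lemma follows from the continuity of $m$.
\end{proof}

\begin{lemma}\label{l:limit}
Assume (2.a)--(2.c), and feed the $n$-th line by the fixed point $\nu^{(n)}_{1/\lambda_n}$. Every subsequence has a further subsequence along which the processes \eqref{e:Yn} converge in law, locally uniformly, to an invariant Brownian line. Jointly, $n^{-1/2}L_i(nt)\to Q_i(t)$ locally uniformly. The variable $\Theta$ of Lemma \ref{l:class} satisfies
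\begin{equation}\label{e:fatou}
\E\Theta\ge\theta,\qquad\E m(\Theta)\le m(\theta).
\end{equation}
\end{lemma}
\begin{proof}
We realize the input as the output of a station $0$ that is fed by the same fixed point. The service of customer $j$ at station $i$ lasts $T_i(j)-n^{-1/2}\int\mu^*(n^{-1/2}L_i(t))\,dt$, where the integral is over that service. Adding the idle times, we can write, for $i\ge0$,
\[
dY_i^{(n)}=\sigma\,dB_i^{(n)}-dF_i^{(n)}+dI_i^{(n)}.
\]
Here $B_i^{(n)}$ is the normalized random walk of the $T_i(j)-1$, and $I_i^{(n)}$ is the scaled idle time. The process $F_i^{(n)}$ is nondecreasing, and its increments are at most $bn^{-1}\sum T_i(j)$ over the customers concerned.

The fixed point has mean at most $1/\lambda_n$. Together with Lemma \ref{l:mean}, this gives
\begin{equation}\label{e:means}
\E Y_0^{(n)}(1)\le-\theta_n/\lambda_n,\qquad\E\bigl[n^{-1/2}S_i(0)\bigr]=\widehat\rho_n/\lambda_n\to m(\theta).
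\end{equation}
So the random measures $dI_i^{(n)}$ have bounded intensity, and $Y_i^{(n)}(0)$ is tight. Pass to a subsequence and use Skorokhod's representation. Then $B_i^{(n)}$ and $F_i^{(n)}$ converge locally uniformly, $dI_i^{(n)}$ converges vaguely, and $Y_i^{(n)}(0)$ converges.

The limits $F_i$ are $b$-Lipschitz. The measures $dI_i$ are stationary, with finite intensity and a law that does not depend on $i$. In particular, they have no fixed atoms. Hence $Y_i^{(n)}$ converges to a right-continuous process $Y_i$ at its continuity points. Property (B2) and the inequality $Q_i\ge0$ pass to the limit.

We show that the limit has no jumps. Put $U_i=\sigma B_i-F_i$. For $i\ge1$ and $s<t$,
\[
I_i(t)-I_i(s)=\sup_{s\le r\le t}\bigl(Y_{i-1}(r)-Y_i(s)-U_i(r)+U_i(s)\bigr)^+ .
\]
Indeed, the usual formula for cumulative idle time gives this identity before the limit, up to an error of at most $n^{-1/2}\max T_i(j)\to0$. It passes to the limit at continuity points $s,t$, because $I^{(n)}_{i-1}$ is monotone and the other terms converge uniformly. It then holds for all $s<t$ by right-continuity.

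Thus $Q_i$ is a Skorokhod reflection, and $I_i$ increases only when $Q_i=0$. The jumps satisfy
\[
\Delta I_i(r)=\bigl(\Delta I_{i-1}(r)-Q_i(r-)\bigr)^+ .
\]
The jumps of $I_i$ and of $I_{i-1}$ have the same finite mean mass per unit time. So $Q_i(r-)=0$ a.s.\ at every jump time $r$ of $Y_{i-1}$. On the other hand,
\[
Q_i(r-)\ge\sigma\bigl(B_i(r)-B_i(r-1)\bigr)-b-\bigl(Y_{i-1}(r-)-Y_{i-1}(r-1)\bigr).
\]
Given $Y_{i-1}$, the right side is positive with positive probability. Hence there are no jumps, and the convergence of $Y_i^{(n)}$ is locally uniform.

Inversion now gives $X_i(nt)=nt-\sqrt n\,Y_i(t)+o(\sqrt n)$ locally uniformly, so $n^{-1/2}L_i(nt)\to Q_i(t)$. The idle time during a period of length $O(n)$ is $O(\sqrt n)$. Hence the increment of $F_i^{(n)}$ over $[s,t]$ is $\int_s^t\mu^*(n^{-1/2}L_i(nr))\,dr+o(1)$. So $F_i$ has a derivative between $\mu^*(Q_i-)$ and $\mu^*(Q_i+)$, and the limit is an invariant Brownian line.

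Finally, $Y_0^{(n)}(1)\ge\sigma B_0^{(n)}(1)-bn^{-1}\sum_{j=1}^nT_0(j)$, so its negative part is uniformly integrable. By Lemma \ref{l:class}, $\E Y_0(1)=-\E\Theta$ and $\E Q_1(0)=\E m(\Theta)$. Hence \eqref{e:fatou} follows from \eqref{e:means} and Fatou's lemma.
\end{proof}

If $m$ were strictly convex, \eqref{e:fatou} would force $\Theta=\theta$. Without convexity, we use the ordering of the fixed points.

\begin{lemma}\label{l:theta}
In Lemma \ref{l:limit}, $\Theta=\theta$ a.s.
\end{lemma}
\begin{proof}
Call $\theta<b$ \emph{good} if the assertion holds for every limit point when $\theta_n\equiv\theta$. By Theorem \ref{t:fix}(iv), $Y_0^{(n)}(M)$ is stochastically decreasing in the arrival rate for $M\ge1$. So, for a good $\theta'$ and any limit point with $\theta_n\to\theta$,
\begin{equation}\label{e:order}
\Theta\ge\theta'\ \text{ if }\theta>\theta',\qquad\Theta\le\theta'\ \text{ if }\theta<\theta' .
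\end{equation}
It is therefore enough to prove that every $\theta<b$ is good.

By \eqref{e:fatou} and the strict monotonicity of $m$, each of the inequalities $\Theta\ge\theta$ a.s.\ and $\Theta\le\theta$ a.s.\ implies $\Theta=\theta$. With \eqref{e:order}, this shows that the good set is closed in $(-\infty,b)$. Suppose that its complement has a component $(\theta_-,\theta_+)$, and let $J$ be the closure of this interval in $(-\infty,b)$. For $\theta\in(\theta_-,\theta_+)$, we have $\Theta\in J$ a.s.\ by \eqref{e:order}.

Consider the functions $g_c(x)=m(x)-cx$ on $J$. For all but countably many $c$, the function $g_c$ has at most one minimizer and at most one maximizer. This holds because its extreme values are concave and convex in $c$, respectively.

Suppose first that, for an open interval of values $c>0$, the minimum of $g_c$ is attained in $(\theta_-,\theta_+)$. Choose such a $c$ with a unique minimizer $\theta$. For this $\theta$, \eqref{e:fatou} gives $\E g_c(\Theta)\le g_c(\theta)$. Hence $\theta$ is good, a contradiction. This settles three cases. If $\theta_-=-\infty$, take $c$ small. If $\theta_+=b$, take $c$ large. If $J$ is compact and $m$ falls below its chord somewhere, take $c$ near the slope of the chord.

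In the remaining case, $\theta_-$ and $\theta_+$ are good. Since $m$ is not affine on $J$, it rises above its chord. So there is a $c$ for which $g_c$ has a unique maximizer $\theta\in(\theta_-,\theta_+)$. We show that both inequalities in \eqref{e:fatou} are equalities for this $\theta$. Then $\E g_c(\Theta)=g_c(\theta)$, so $\theta$ is good, which is again a contradiction.

At the good point $\theta_+$, the variables $n^{-1/2}S_1(0)$ converge in law, and their means converge to the mean of the limit. So they are uniformly integrable. By Theorem \ref{t:fix}(iv), with $\kappa\le2$, they are also uniformly integrable at $\theta$. This gives the second equality.

In the same way, by \eqref{e:means}, $Y_0^{(n)}(1)$ is uniformly integrable at $\theta_-$, and hence at $\theta$ by stochastic ordering. It remains to check that the first relation in \eqref{e:means} is an equality at $\theta$ for large $n$. If it is not, then $1/\lambda_n>\sup\cR^{(n)}$ for infinitely many $n$. For these $n$, the fixed points at $\theta$ and at $\theta_-$ coincide. This gives a limit point at $\theta$ with $\Theta=\theta_-$, contrary to \eqref{e:fatou}. The first equality follows.
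\end{proof}

\begin{proof}[Proof of Theorem \ref{t:ht}]
Lemmas \ref{l:class} and \ref{l:mean}--\ref{l:theta} give all the assertions except \eqref{e:prod}. Put $\mathbf L_N=n^{-1/2}(L_{N+1},\dots,L_{N+k})$ and
\[
\phi_{n,N}=\E\int_0^1f\bigl(\mathbf L_N(D_N(0)+nt)\bigr)\,dt .
\]
The variable $n^{-1}(D_N(n)-D_N(0))$ has mean $1/\lambda_n\to1$. It is bounded below by $n^{-1}\sum_{j=1}^nT_N(j)/\mu_\infty^{(n)}$, which tends to one in $L^1$. So it tends to one in $L^1$, uniformly in $N\ge1$. By \eqref{e:palm} with $r=n$, the expectation in \eqref{e:prod} is therefore $\phi_{n,N}+o(1)$ as $n\to\infty$, uniformly in $N\ge1$.

The integral in $\phi_{n,N}$ is a bounded continuous function of $(\tau_N,S_{N+1},\dots,S_{N+k})$. By Theorem \ref{t:fix}(iii), $\phi_{n,N}$ converges as $N\to\infty$ to the value of $\phi_{n,0}$ under $\nu^{(n)}_{1/\lambda_n}$. By Lemmas \ref{l:limit} and \ref{l:theta}, this value converges as $n\to\infty$ to $\E\int_0^1f(Q_1(t),\dots,Q_k(t))\,dt$ for the line $Y^\theta$. By Lemma \ref{l:burke}, this is the integral in \eqref{e:prod}.
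\end{proof}

\appendix
\section*{Appendix}
\setcounter{section}{1}

\subsection{Proof of Lemma \ref{l:stat}}

We use the scheme of Loynes \cite{Lo}. By Lemma \ref{l:comp}(i), the solutions started empty with customer $k$ increase as $k$ decreases. By \eqref{e:bounds}, they satisfy \eqref{e:loynes}. The right side of \eqref{e:loynes} is finite when $\bar\tau\mu(K)>1$. So the limit $D$ is finite and solves \eqref{e:dyn}, and $S$ is a shift-covariant function of $(\tau,T)$. Since $S(j)/j\to0$ in probability, the ergodic theorem for nonnegative sequences gives $\bar\tau_1=\bar\tau$.

Let $D'$ be another stationary solution. By Lemma \ref{l:comp}(i), $D'\ge D$, and $D'(j)-D(j)$ is nonincreasing in $j$. This difference is stationary, so it equals a random constant $c\ge0$. Subtracting the two equations \eqref{e:dyn}, we get
\[
\mu\bigl(L(t)+X_A(t+c)-X_A(t)\bigr)=\mu(L(t))\quad\text{for a.e.\ }t .
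\]
On $\{c>0\}$, take $t$ just before an arrival. We see that no arrival increases the speed. Hence $\mu(L(t))$ is nonincreasing in $t$.

By (2.b) and the independence of $T$ and $\tau$, for every $K$ there are infinitely many $j>0$ with $a_0T(j)>A(j+K)-A(j)$. So $L(t)>K$ at arbitrarily late times. On $\{c>0\}$ we therefore have $\mu(L(t))=\mu_\infty$ for all $t$, which gives $\bar\tau_1=a_0$. Hence $c=0$ a.s. \qed

\subsection{Proof of Lemma \ref{l:close}}

Let $(\tau,T,S)$ be a limit point of $(\tau^{[k]},T,S^{[k]})$. It is stationary, and $\tau$ is integrable and independent of $T$. Equation \eqref{e:dyn} holds for $D=A+S$, by Skorokhod's representation and bounded convergence.

The variables $D(j)-D(j-1)-a_0T(j)$ are stationary and nonnegative, and their averages converge to $\bar\tau-a_0$. So $\bar\tau\ge a_0$, and these variables vanish on $\{\bar\tau=a_0\}$. On that event,
\[
S(M)-S(0)=\sum_{j=1}^M\bigl(a_0T(j)-\tau(j)\bigr).
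\]
The left side is tight. By the central limit theorem, applied given $\tau$, the absolute value of the right side tends to infinity in probability. So the event is null and $\tau$ is an input. Lemma \ref{l:stat} then identifies $S$. \qed

\subsection{Proof of Lemma \ref{l:burke}}

Put $U=B_1-B_0$, and consider the reflected equation
\[
dQ=\sigma\,dU+(\theta-\mu^*(Q))\,ds+dI .
\]
It has a weak solution by Girsanov's theorem. Since $\mu^*$ is nondecreasing, the distance between two solutions with the same $U$ is nonincreasing. This remains true, path by path, if the drift is only required to satisfy the bounds in (B1). So there is a unique strong solution. It is a one-dimensional reflected diffusion, which is positive recurrent and reversible with density $h_\theta$.

The solutions started at time $-r$ from points of $[0,C]$ are ordered. They all coincide once the largest has hit zero. Letting $r\to\infty$ and then $C\to\infty$, we see that there is exactly one stationary solution $Q_1$, and that $Q_1(s)$ is a function of the increments of $U$ before $s$.

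Let $dF=(\theta-\mu^*(Q_1))\,ds+dI$, so that $\sigma\,dU=dQ_1-dF$. The term $I$ is a multiple of the occupation density of $Q_1$ at zero. So the increment of $F$ over an interval is a functional of the path of $Q_1$ that is unchanged by time reversal. Define $U^*$ by $\sigma\,dU^*=dQ_1+dF$. By reversibility, $U^*$ has the law of $U$, and its increments before $s$ are independent of $Q_1(s)$. The pair $(Q_1,U^*)$ is a function of $U$, so it is independent of $B_0+B_1$. Now
\[
dY_1=dY_0+dQ_1=\tfrac12\sigma\,\bigl(dU^*+dB_0+dB_1\bigr)-\theta\,ds .
\]
Hence the increments of $Y_1$ have the same law as those of $Y_0$, and its increments before $s$ are independent of $Q_1(s)$.

We can therefore repeat the construction at each station. The variables $Q_2(s),Q_3(s),\dots$ are functions of the increments of $Y_1$ before $s$ and of $B_2,B_3,\dots$. So they are independent of $Q_1(s)$, and the lemma follows by induction. \qed

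\end{document}
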